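# The Price of Personalization under Customer Disengagement: A Three-Quarters Law

Claude

*Autonomous unpublished manuscript*

**Problem definition:** In the model of Bastani, Harsha, Perakis and Singhvi (2022), a customer leaves with probability $p$ whenever a recommendation falls below her tolerance. We ask how many customers a platform must lose, as a function of $p$, because it has to learn their preferences.

**Academic / Practical Relevance:** The existing guarantee on the fraction of satisfied customers does not improve as customers become more patient. Known mistake bounds for linear bandits give a loss of about $\sqrt p$.

**Methodology:** Our lower bounds compare three customers who are hard to tell apart. Our algorithm alternates exploration with deliberately short trials of one product, and then builds a constrained product set for the individual customer.

**Results:** The optimal loss is $O(p^{3/4})$ for every compact catalog in every fixed dimension. It is $\Theta(p^{3/4})$ if and only if the catalog is curved. If the platform knows only that $p\in[q^\kappa,q]$, the optimal exponent for curved catalogs is $\max\{(\kappa+2)/(2\kappa+2),\,1/\sqrt2\}$. On the unit ball, the optimal number of intolerable recommendations to a customer with unknown margin $\Delta$ is of order $\Delta^{-\sqrt2}$. None of these rates hides a logarithmic factor.

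**Managerial Implications:** A platform with patient customers can satisfy nearly everyone for whom it has an acceptable product. Knowing how patient they are improves the order of its losses.

*Key words:* linear bandits, disengagement, satisficing, mistake bounds, curvature

## 1. Introduction

A platform that knew its customers' preferences could keep everyone for whom it stocks a tolerable product. A platform that must learn these preferences makes mistakes, and each mistake may end the relationship. Bastani et al. (2022) formalize this tension. They show that some customers must be lost, and that restricting the product set in advance satisfies a positive fraction of them.

Their guarantee does not involve the disengagement propensity $p$, although $p$ determines what a mistake costs. We therefore ask: *how quickly can the fraction of satisfied customers approach its full-information value as $p\to0$?* A second question comes from their case study, in which $p$ could not be identified jointly with the tolerance: *does the platform need to know $p$?*

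Two answers to the first question look plausible. A bounded number of mistakes per customer would give a loss of order $p$. The usual $\Delta^{-2}$ mistakes, for a customer whose best product exceeds her tolerance by $\Delta$, would give $\sqrt p$. For curved catalogs both are wrong. The optimal loss has order $p^{3/4}$ when $p$ is known, and $p^{1/\sqrt2}$ when it is sufficiently uncertain.

### 1.1. Main Contributions

1. *Hardness:* We prove an inequality linking the mistakes of any policy at two scales (Proposition 1). Its proof yields all our lower bounds.
2. *Optimal loss:* We achieve loss $O(p^{3/4})$ for every catalog and characterize the catalogs for which this is tight (Theorem 1).
3. *Uncertain propensity:* We find the optimal exponent for each level of uncertainty about $p$. It falls from $3/4$ to $1/\sqrt2$ and then stays constant (Theorem 2).
4. *Mistake bounds:* For linear bandits on the ball with a known positive threshold, we improve the exponent of the margin from $2$ to $\sqrt2$ and prove that this is optimal (Theorem 3).

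### 1.2. Related Literature

**Customer Disengagement:** The model, the metric and the idea of running a bandit algorithm on a constrained set are due to Bastani et al. (2022). Their Theorem 2 bounds the fraction of satisfied customers below by a quantity that is independent of $p$ and at most $1/\sqrt{2\pi}$. Johari and Schmit (2018), Ben-Porat et al. (2022) and Yang et al. (2022) study other abandonment models, with scalar thresholds or finitely many arms.

**Bandits:** The closest guarantees count suboptimal actions. They include lenient regret bounds (Merlis and Mannor 2021, Cai et al. 2021) and the uniform-PAC bound of He et al. (2021). As §3.3 explains, the latter leads to a loss of $\tilde O(\sqrt p)$. We know of no better rate for general catalogs in earlier work.

Satisficing bandits (Michel et al. 2023, Feng et al. 2025) also have a known threshold. They charge the size of a shortfall, whereas disengagement depends on whether a shortfall occurs. Our first step follows the template of the SELECT algorithm of Feng et al.: propose a candidate, monitor it with a lower confidence test, and restart upon rejection. Open-ended tests of this kind go back to Robbins (1970). The new element is the length of the trials. SELECT initially tests a candidate of accuracy $\epsilon$ for about $\epsilon^{-2}$ periods. We use $\epsilon^{-4/3}$ to $\epsilon^{-\sqrt2}$ periods, which is too few to resolve the candidate's error.

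Greedy decisions are known to have quadratic error on strongly curved sets (Rusmevichientong and Tsitsiklis 2010, Kirschner et al. 2020). We use an averaged form of this fact that holds for all catalogs. Our change of measure is in the spirit of Brown and Low (1996). Hadiji (2019) finds a polynomial cost of adaptation in a different bandit problem.

## 2. Motivation

This section is a heuristic explanation of the exponents. The proofs do not rely on it.

Let the catalog be the unit ball. After $N$ exploratory recommendations, the platform knows the customer's direction to within $N^{-1/2}$, so its best guess falls short of her favorite product by about $1/N$. This guess is intolerable for a fraction $1/N$ of customers.

To find these customers, the platform can repeat its guess for $\tau$ periods. That reveals its utility to within $\tau^{-1/2}$. A fraction $\tau^{-1/2}$ of customers then look doubtful and must be explored further, although most of them were being served well. The loss at this stage is about
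$$\frac{\min\{1,p\tau\}}{N}+\frac{\min\{1,pN\}}{\sqrt\tau}.$$

If $p$ is known, the platform can take $\tau=N^{4/3}$, double $N$ after each rejection, and stop rejecting once $N\approx p^{-3/4}$. It loses $p^{3/4}$. If $p$ is unknown, it cannot tell when to stop. With $\tau=N^\gamma$, the two terms peak at $p^{1/\gamma}$ and $p^{\gamma/2}$, which balance at $\gamma=\sqrt2$.

## 3. Problem Formulation

Let $d\ge2$. The catalog $\mathcal V$ is a compact subset of the unit ball that spans $\mathbb R^d$. A customer has an unknown preference vector $U\sim\mathcal N(0,\sigma^2I_d)$. In period $t$, the platform recommends $a_t\in\mathcal V$ and observes
$$Y_t=U^\top a_t+\varepsilon_t,$$
where the $\varepsilon_t$ are independent standard Gaussians. Policies are non-anticipating and may be randomized. We write $\mathbb P_u$ and $\mathbb E_u$ when $U=u$.

Let $h(u)=\max_{a\in\mathcal V}u^\top a$. This function is convex, positively homogeneous and 1-Lipschitz. Let $\mathcal A(u)$ be the set of maximizers and $a(u)$ its lexicographically smallest element. Both depend only on the direction of $u$.

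### 3.1. Disengagement Model

The tolerance $\rho>0$ is known. A product $a$ is *tolerable* if $U^\top a\ge\rho$, and recommending any other product is a *mistake*. After each mistake the customer independently leaves for good with probability $p$. Her *margin* is $h(U)-\rho$, and she is *servable* on the event $\mathcal S=\{h(U)>\rho\}$.

A policy acts only while the customer is present. We may therefore run it forever on the feedback alone and toss the disengagement coins afterwards. This covers policies that draw inferences from the customer's continued presence. If the infinite run contains $M$ mistakes, the customer stays forever with probability $(1-p)^M$.

**Notation:** Positive constants $c,C$ may change from line to line. They may depend on $d,\sigma,\rho,\mathcal V$, and on $\kappa$ in Theorem 2.

### 3.2. Performance Metric

The realized regret $\mathcal R_T$ is the sum over $t\le T$ of $h(U)-U^\top a_t$ while the customer is engaged, and of $h(U)$ afterwards. A servable customer is *satisfied* if $\mathcal R_T=O(T^\nu)$ for some $\nu<1$. She must thus stay forever and be matched asymptotically to her best product.

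The fraction of satisfied customers, $FSC^\pi(p)$, is the probability of being servable and satisfied. This applies the definition of Bastani et al. to each customer's realized trajectory. Expected regret is treated in Corollary 1. Define the *loss* and the *churn* by
$$L^\pi(p)=\mathbb P(\mathcal S)-FSC^\pi(p),\qquad L_0^\pi(p)=\mathbb E\big[1-(1-p)^M;\ \mathcal S\big].$$
Churn counts only servable customers who leave, so $L^\pi_0\le L^\pi$.

By Alexandrov's theorem (Evans and Gariepy 1992, §6.4), for almost every $y$ there is a positive semidefinite matrix $\nabla^2h(y)$ with
$$h(y+z)=h(y)+\nabla h(y)^\top z+\tfrac12z^\top\nabla^2h(y)z+o(\|z\|^2).$$

**Definition 1.** The catalog is *curved* if $\{y:h(y)>0,\ \nabla^2h(y)\ne0\}$ has positive Lebesgue measure. Otherwise it is *flat*.

Balls, spheres and ellipsoids are curved. Polytopes and finite sets are flat.

**Proposition 1 (Hardness).** *Let the catalog be curved. There are $c,N_0>0$ such that, for every policy, the function $F(m)=\mathbb P(\mathcal S,\ M\ge m)$ satisfies*
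$$N\,F(\tau)+\sqrt\tau\,F(N)\ge c\qquad\text{whenever }N_0\le N\le\tau\le N^2.$$

The proof is in Appendix A.1. It uses two customers with margins of order $1/N$ who share no tolerable product, and a third between them with margin of order $\tau^{-1/2}$. Separating the first two within about $\tau$ periods requires about $N$ products that the third cannot tolerate.

### 3.3. Classical Approaches

For a parameter of norm at most one, He et al. (2021) give an algorithm with the following guarantee. With probability $1-\delta$, simultaneously for all $\epsilon$, it plays $O(d^2\epsilon^{-2}\log^3(d/\delta\epsilon))$ actions that are more than $\epsilon$ suboptimal. Every mistake is suboptimal by more than the margin $\Delta$. Integrating $\min\{1,p\Delta^{-2}\}$ against the bounded density of the margin gives the benchmark $\sqrt p$, up to logarithms.

For a *fixed* finite catalog, successive elimination (Even-Dar et al. 2006) does much better.

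**Proposition 2.** *For each finite catalog, $\inf_\pi L^\pi(p)=O(p\log^2(1/p))$ as $p\to0$.*

The proof is in Appendix B. Remark 1 shows that this bound cannot hold uniformly over large catalogs.

## 4. Personalizing the Constrained Set

### 4.1. Algorithmic Strategy

We first find a tolerable product. Repeating it carries no risk, so we can measure precisely how far it exceeds the tolerance. That surplus tells us how small a product set must be for all its members to be tolerable. We use two subroutines.

**Probe of precision $N\ge1$.** Fix $d$ linearly independent products, forming the rows of a matrix $B$. Recommend each $\lceil N\|B^{-1}\|^2\rceil$ times. The least squares estimate has covariance at most $I_d/N$. Add independent Gaussian noise to obtain exactly $\hat u=U+Z/\sqrt N$ with $Z\sim\mathcal N(0,I_d)$. This takes at most $CN$ periods.

**Trial of product $b$ with patience $t\in[1,\infty]$.** Recommend $b$ in blocks of lengths $n_j=2^j\lceil t\rceil$, $j\ge0$. *Reject* at the end of the first block whose average feedback is below $\rho+n_j^{-1/2}$. A trial with infinite patience never rejects.

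### 4.2. The Algorithm

Put $N_k=2^k$. The inputs are a number $\delta\in[0,1/2]$ and a schedule of measurable functions $t_k$ from the unit sphere to $[N_k,\infty]$. Let $H=\lceil\delta^{-3}\rceil$. If $\delta=0$, then $H=\infty$ and Step 1 runs forever.

> **Algorithm 1 (Trial and Constrain).**
>
> **Step 1: Find a tolerable product.** For $k=1,2,\dots$:
> - Obtain $\hat u_k$ from a probe of precision $N_k$. Set $\theta_k=\hat u_k/\|\hat u_k\|$ and $b_k=a(\theta_k)$.
> - Run a trial of $b_k$ with patience $t_k(\theta_k)$, for at most $H$ periods.
> - If it rejects, go to the next $k$. Otherwise *accept* $b_k$ and go to Step 2.
>
> **Step 2: Constrain.** Recommend the accepted product for $H$ more periods, and let $\hat x$ be the average feedback minus $\rho$. For $m=1,\dots,m^*=\lceil\log_2(4/\delta)\rceil$:
> - Obtain $\tilde u_m$ from a probe of precision $(2d+4)4^m\log(1/\delta)$.
> - Let $\Xi_m$ be the union of $\mathcal A(v)$ over $\|v-\tilde u_m\|\le2^{-m}$.
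> - Go to Step 3 if $2^{1-m}\operatorname{diam}\Xi_m\le\hat x-\delta$ or $m=m^*$.
>
> **Step 3: Learn.** Run OFUL on $\Xi_m$ with confidence parameter $\delta$ and norm bound $\|\tilde u_m\|+1$.

We use one fact about OFUL (Abbasi-Yadkori et al. 2011, Theorem 3). On a compact action set, given a valid bound on the parameter's norm, its regret is $O(\sqrt T\log T)$ for all $T$ simultaneously with probability at least $1-\delta$.

### 4.3. Theoretical Guarantees

**Theorem 1 (Three-Quarters Law).** *As $p\to0$:*

*(a) For every catalog, $\inf_\pi L^\pi(p)=O(p^{3/4})$. The constant depends on the catalog only through $\|B^{-1}\|$.*

*(b) For every curved catalog, $\inf_\pi L_0^\pi(p)=\Omega(p^{3/4})$.*

*(c) For every flat catalog, $\inf_\pi L^\pi(p)=o(p^{3/4})$.*

Thus the optimal $FSC$ equals $\mathbb P(\mathcal S)-\Theta(p^{3/4})$ exactly when the catalog is curved. In that case, matching customers to their best products costs no more, in order, than merely retaining them.

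Next suppose that one policy must serve a range of propensities. For $\kappa\ge1$, define
$$\alpha(\kappa)=\begin{cases}\dfrac{\kappa+2}{2\kappa+2}&\text{if }\kappa\le\sqrt2,\\[2mm] 1/\sqrt2&\text{if }\kappa\ge\sqrt2.\end{cases}$$

**Theorem 2 (Uncertain Propensity).** *Fix $\kappa\ge1$ and let $q>0$ be sufficiently small.*

*(a) For every catalog, some policy has $L^\pi(p)\le Cp^{\alpha(\kappa)}$ for all $p\in[q^\kappa,q]$. Moreover, a single policy has $L_0^\pi(p)\le Cp^{1/\sqrt2}$ for all $p\in(0,1]$.*

*(b) For a curved catalog, every policy has $L_0^\pi(p)\ge cp^{\alpha(\kappa)}$ for some $p\in[q^\kappa,q]$. In particular, no policy chosen independently of $p$ has churn $o(p^{1/\sqrt2})$.*

The same mechanism gives a result that involves no prior.

**Theorem 3 (Mistake Bound).** *Let $\mathcal V$ be the unit ball, and put $m^\pi(\Delta)=\sup_{\|u\|=\rho+\Delta}\mathbb E_uM$. Some policy has $m^\pi(\Delta)\le C\Delta^{-\sqrt2}$ for all $\Delta\in(0,1]$. Every policy has*
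$$\limsup_{\Delta\to0}\Delta^{\sqrt2}m^\pi(\Delta)\ge c.$$

The lower bounds are proved in Appendix A.1 and the upper bounds in Appendices A.2–A.4.

Bastani et al. show that expected regret is linear in the horizon. We can now give the order of its slope.

**Corollary 1.** *For a curved catalog, $\inf_\pi\limsup_{T\to\infty}T^{-1}\mathbb E[\mathcal R_T;\mathcal S]=\Theta(p^{3/4})$.*

The proof is in Appendix B.

**Remark 1 (Large finite catalogs).** The proof of Theorem 1(b) uses curvature only through inequality (1) below, at the single scale $s=p^{3/8}$. If $\mathcal V$ is an $\epsilon$-net of the unit sphere, then $(1-\epsilon^2/2)\|u\|\le h(u)\le\|u\|$. For $\epsilon=cp^{3/8}$, the net therefore inherits (1) at that scale from the sphere, with a larger constant. Hence $O(p^{-3(d-1)/8})$ products already force a loss of order $p^{3/4}$.

**Remark 2 (Other priors).** The loss of a fixed policy is the integral of a nonnegative function against the prior. The upper bounds thus hold for any prior density bounded by a multiple of a centered Gaussian density. The lower bounds need only a density bounded away from zero on compact sets. Every nondegenerate Gaussian prior meets both conditions.

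## 5. Discussion and Conclusions

On a curved catalog, the platform learns what a customer likes best much faster than it learns whether she likes it enough. To rescue the few customers who need more exploration, it must explore many who do not. Balancing these groups gives the exponent $3/4$. Knowing $p$ tells the platform when to stop trying, and without that knowledge the exponent falls to $1/\sqrt2$.

Our results concern small $p$, fixed dimension, linear utilities and Gaussian noise. We have not optimized the dependence on $d$, addressed the computation of $\Xi_m$, or tested the algorithm on data. The leading constant in Theorem 1 remains open, as does the optimal loss when $\rho$ is also unknown.

## Appendix

## A. Proofs of Main Results

### A.1. Lower bounds

Let the catalog be curved. For a coordinate vector $e$ and an integer $A\ge1$, let $E$ be the closed set of $y$ with $\|y\|\le A$, $h(y)\ge2/A$, and
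$$s^2/A\le h(y+se)+h(y-se)-2h(y)\le As^2\qquad\text{for }0<s\le1/A.\tag{1}$$
A nonzero positive semidefinite matrix has a positive diagonal entry, so these countably many sets cover the set in Definition 1. Fix $e$ and $A$ for which $E$ has positive measure. For $y\in E$ and $s\le1/A$, the values $h(y)$ and $h(y\pm se)$ lie in $[1/A,2A]$.

For $h(y)>0$, define
$$u(y,\eta)=(1+\eta)\rho\,y/h(y).$$
This customer has margin $\rho\eta$.

**Lemma 1 (Three customers).** *Let $A^2\le N\le\tau\le N^2$ and $s=N^{-1/2}$. Let $y\in E$, $0<\eta\le1/(5A^2N)$ and $0<\eta'\le\tau^{-1/2}$. Put $u_\pm=u(y\pm se,\eta)$ and $w=u(y,\eta')$. Then every policy satisfies*
$$\mathbb P_{u_+}(M\ge\tau)+\mathbb P_{u_-}(M\ge\tau)+\mathbb P_w(M\ge N)\ge c.$$

*Proof.* *Step 1 (Geometry).* Let $r_y(a)=h(y)-y^\top a\ge0$. Then
$$u(y,\eta)^\top a-\rho=\rho\big(\eta-(1+\eta)r_y(a)/h(y)\big).\tag{2}$$
In particular, a product tolerable to $u(y,\eta)$ has $r_y(a)\le\eta h(y)$. By (1),
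$$s^2/A\le r_{y+se}(a)+r_{y-se}(a)-2r_y(a)\le As^2.\tag{3}$$
We obtain three facts.

(i) No product is tolerable to both $u_+$ and $u_-$. Otherwise (3) would give $s^2/A\le4A\eta\le4s^2/(5A)$.

(ii) If $a$ is tolerable to $w$, then $|(w-u_\pm)^\top a|\le C\tau^{-1/2}$. Indeed, $r_y(a)\le A\tau^{-1/2}$. Since $s^2\le\tau^{-1/2}$, (3) gives $r_{y\pm se}(a)\le3A\tau^{-1/2}$. By (2), all three utilities are within $C\tau^{-1/2}$ of $\rho$.

(iii) For every $a$, we have $|(w-u_\pm)^\top a|\le\|w-u_\pm\|\le C(s+\eta+\eta')\le CN^{-1/2}$.

*Step 2 (Change of measure).* Consider the first $n=\lceil2\tau\rceil$ periods. Let $G$ be the event that fewer than $N$ recommendations are intolerable to $w$. Let $G_\pm$ be the event that at least $\tau$ are intolerable to $u_\pm$. By (i), one of $G_+$ and $G_-$ always occurs.

Fix a sign, and put $g_t=(w-u_\pm)^\top a_t$ and $Q=\sum_{t\le n}g_t^2$. By (ii) and (iii), $Q\le C_1$ on $G$ for a constant $C_1$. The likelihood ratio of $\mathbb P_w$ to $\mathbb P_{u_\pm}$ on these periods is
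$$\Lambda=\exp\Big(\sum_{t\le n}g_t(Y_t-u_\pm^\top a_t)-Q/2\Big).$$
Successive conditioning gives $\mathbb E_{u_\pm}[\Lambda^2e^{-Q}]=1$. By Cauchy–Schwarz,
$$\mathbb P_w(G\cap G_\pm)\le\big(e^{C_1}\mathbb P_{u_\pm}(G_\pm)\big)^{1/2}.$$
Consequently
$$1\le\mathbb P_w(M\ge N)+\sum_\pm\big(e^{C_1}\mathbb P_{u_\pm}(M\ge\tau)\big)^{1/2}.$$
One of these three terms is at least $1/3$, which proves the lemma. □

*Proof of Proposition 1.* Take $N_0=A^2$. In Lemma 1, draw $y,\eta,\eta'$ independently and uniformly from their allowed ranges.

Each of $y$ and $y\pm se$ has a bounded density supported in the ball of radius $2A$. Its direction $\theta$ therefore has a bounded density on the sphere. Given $\theta$, the norm of the corresponding customer is uniform on a subinterval of $[\rho,4A^2\rho]$. Because $h(\theta)\le1$, this interval has length at least $\rho/(5A^2N)$ for $u_\pm$, and at least $\rho\tau^{-1/2}$ for $w$.

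The prior density is bounded below on this annulus. Hence the laws of $u_\pm$ are at most $CN$ times the prior restricted to $\mathcal S$, and the law of $w$ is at most $C\sqrt\tau$ times it. Averaging Lemma 1 gives the claim. □

*Proof of Theorems 1(b) and 2(b).* Since $1-(1-p)^m\ge\frac12\min\{1,pm\}$,
$$L_0^\pi(p)\ge\tfrac12\min\{1,pm\}F(m).\tag{4}$$
It suffices to treat $\kappa\le\sqrt2$, because a larger $\kappa$ enlarges the interval without changing $\alpha=\alpha(\kappa)$. For such $\kappa$,
$$\kappa(\alpha-\tfrac12)=1-\alpha,\qquad\kappa\alpha\le1.\tag{5}$$
Take $\tau=q^{-\kappa}$ and $N=\tau^\alpha$. Then $N\le\tau\le N^2$ and $qN\le1$. Proposition 1 with (4) and (5) gives
$$\frac c2\le N\,L_0^\pi(1/\tau)+\frac{\sqrt\tau}{qN}L_0^\pi(q)=\frac{L_0^\pi(q^\kappa)}{(q^\kappa)^\alpha}+\frac{L_0^\pi(q)}{q^\alpha}.$$
This proves Theorem 2(b). The case $\kappa=1$ is Theorem 1(b). □

*Proof of the lower bound in Theorem 3.* Apply Lemma 1 with $\tau=N^{\sqrt2}$ and the largest allowed $\eta,\eta'$. The margins are $\Delta_1=\rho/(5A^2N)$ and $\Delta_2=\rho N^{-1/\sqrt2}$. Markov's inequality gives
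$$c\le\frac{2m^\pi(\Delta_1)}{N^{\sqrt2}}+\frac{m^\pi(\Delta_2)}N\le C\sum_{i=1}^2\Delta_i^{\sqrt2}m^\pi(\Delta_i).$$
Now let $N\to\infty$. □

### A.2. Geometry of a probe

Draw the noise for every probe and trial in advance, independently. Then $\theta_k$ and $b_k$ are defined for every $k$, whether or not round $k$ is reached, and $\theta_k$ is uniform on the sphere. Define
$$x_k=U^\top b_k-\rho,\qquad\beta_k(\theta)=\mathbb P(\mathcal S,\ x_k<0\mid\theta_k=\theta),\qquad D_r(u)=\operatorname{diam}\bigcup_{\|v-u\|\le r}\mathcal A(v).$$

**Lemma 2.** *The following hold, with constants depending only on $d,\sigma,\rho$.*

*(a) Given $\theta_k$, the law of $x_k$ has density at most $C$ on $[0,\infty)$.*

*(b) $\mathbb E\beta_k(\theta_k)\le C/N_k$.*

*(c) $\mathbb P(0<x_k\le3rD_r(U))\le Cr^2$ for all $r>0$.*

*(d) If the catalog is flat, then $N_k\beta_k(\theta)\to0$ for almost every $\theta$.*

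*Proof.* Write $\hat u_k=U+Z/\sqrt{N_k}$. Express the standard Gaussian vector $(U/\sigma,Z)\in\mathbb R^{2d}$ as $RW$, where its norm $R$ is independent of its direction $W$. Then $\theta_k$, $b_k$ and $U/\|U\|$ are functions of $W$. Each of $U^\top b_k$, $h(U)$ and $\|U\|$ is $R$ times a function of $W$. Both $\log R$ and $1/R$ have bounded densities.

*(a)* Given $W$, we have $U^\top b_k=Rg$ for a constant $g$. If $g\le0$, then $x_k<0$. If $g>0$, the density of $Rg$ at $z\ge\rho$ is at most $C/z\le C/\rho$. Average over $W$ given $\theta_k$.

For the other parts, note that whenever $X=Rg(W)$ and $X'=Rg'(W)\ge0$,
$$\mathbb P(|X-\rho|\le X'\mid W)=\mathbb P(|g-\rho/R|\le g'\mid W)\le Cg'\le C\,\mathbb E[X'\mid W].\tag{6}$$

*(b)* Let $\Gamma_k=h(U)-U^\top b_k$. On $\mathcal S\cap\{x_k<0\}$ we have $|h(U)-\rho|\le\Gamma_k$. By (6),
$$\beta_k(\theta)\le C\,\mathbb E[\Gamma_k\mid\theta_k=\theta].\tag{7}$$
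Gaussian conditioning gives $U=\sigma_kZ'+\omega_kZ''$. Here $Z'$ and $Z''$ are independent standard Gaussian vectors, $Z'$ is a positive multiple of $\hat u_k$, and
$$\omega_k^2=\frac{\sigma^2}{1+\sigma^2N_k}\le\frac1{N_k},\qquad\sigma_k^2=\sigma^2-\omega_k^2.$$
Since $b_k=a(Z')$,
$$\mathbb E\Gamma_k=(\sigma-\sigma_k)\,\mathbb Eh(Z')\le\omega_k^2\sqrt d/\sigma.$$

*(c)* Fix $u$, and consider the nonnegative convex function $f(v)=h(v)-v^\top a(u)$. Let $\|v-u\|\le r$ and $a'\in\mathcal A(v)$ with $a'\ne a(u)$. Obtain $v'$ by moving a distance $r$ from $v$ in the direction of $a'-a(u)$. Then
$$f(v')\ge v'^\top(a'-a(u))\ge r\|a'-a(u)\|.$$
By convexity, $f(v')$ is at most the average of $f$ over the ball of radius $r$ about $v'$. Since $f\ge0$, this is at most $3^d$ times its average over the ball of radius $3r$ about $u$. With $\zeta$ uniform on the unit ball, we get
$$rD_r(u)\le2\cdot3^d\big(\mathbb Eh(u+3r\zeta)-h(u)\big).$$
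The map $z\mapsto\mathbb Eh(U+z)$ is a Gaussian smoothing of a 1-Lipschitz function, so its Hessian is bounded. As $\zeta$ is centered, it follows that $\mathbb ED_r(U)\le Cr$.

Let $\vartheta=U/\|U\|$. We have $D_r(U)=D_{r/\|U\|}(\vartheta)$, and $D_r$ is nondecreasing in $r$. Thus $D_r(\vartheta)\le D_r(U)$ on the event $\{\|U\|\le1\}$, which is independent of $\vartheta$. This gives $\mathbb ED_r(\vartheta)\le Cr$.

If $x_k>0$, then $\|U\|>\rho$, and hence
$$3rD_r(U)\le X':=3r\rho^{-1}\|U\|\,D_{r/\rho}(\vartheta).$$
Since $\mathbb EX'\le Cr^2$, the claim follows from (6) with $X=U^\top b_k$.

*(d)* Given $\theta_k=\theta$, the vector $U$ has the law of $\sigma_kS\theta+\omega_kZ''$, where $S\sim\chi_d$ is independent of $Z''$. If $h(\theta)\le0$, then $h(U)\le\omega_k\|Z''\|$. In that case
$$\beta_k(\theta)\le\mathbb P(\|Z''\|>\rho\sqrt{N_k})=o(1/N_k).$$

By flatness and homogeneity, almost every $\theta$ with $h(\theta)>0$ has $\nabla h(\theta)=a(\theta)$ and
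$$f_\theta(z):=h(\theta+z)-(\theta+z)^\top a(\theta)=o(\|z\|^2).$$
Also $0\le f_\theta(z)\le2\|z\|$, so $f_\theta(z)\le C_\theta\|z\|^2$ for all $z$. Now
$$\Gamma_k=\sigma_kS\,f_\theta\big(\omega_kZ''/(\sigma_kS)\big).$$
Thus $N_k\Gamma_k\to0$ pointwise in $(S,Z'')$. It is dominated by $C_\theta\|Z''\|^2/(\sigma_1S)$, which is integrable because $d\ge2$. Dominated convergence and (7) finish the proof. □

### A.3. Analysis of Algorithm 1

Write $t_k$ for $t_k(\theta_k)$, use the convention $\infty^{-1/2}=0$, and define
$$\Sigma_1=\sum_{k\ge1}\mathbb E\big[\min\{1,pt_k\}\beta_k(\theta_k)\big],\qquad\Sigma_2=\sum_{k\ge1}\min\{1,pN_k\}\,\mathbb E\big[t_k^{-1/2}\big].$$

**Lemma 3.** *If $\delta=0$, then $L_0^\pi(p)\le C(\Sigma_1+\Sigma_2+p)$. If $0<\delta\le p\le1/2$, then*
$$L^\pi(p)\le C\big(\Sigma_1+\Sigma_2+p\log^3(1/\delta)\big).$$
*The constant depends only on $d,\sigma,\rho$ and $\|B^{-1}\|$.*

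*Proof.* We use $1-(1-p)^M\le\min\{1,pM\}$ and the subadditivity of the right side in $M$. Let $\Phi$ be the standard normal distribution function.

*Step 1 (One trial).* Let $\ell_k\in[1,\infty]$ be the rejection time of trial $k$ if it were never interrupted. Condition on $(U,\hat u_k)$. If $x_k<0$, each block is passed with probability at most $\Phi(-1)<1/4$. The conditional mean of $\ell_k$ is then at most
$$\sum_{j\ge0}4^{-j}2^j\lceil t_k\rceil\le4t_k.$$
With $B_k=\mathcal S\cap\{x_k<0\}$, Jensen's inequality gives
$$\mathbb E[\min\{1,p\ell_k\};B_k]\le4\,\mathbb E[\min\{1,pt_k\}\beta_k(\theta_k)].\tag{8}$$

If $x_k\ge0$ and $t_k<\infty$, the trial rejects with probability at most $\psi(x_k\sqrt{t_k})$, where
$$\psi(z)=\sum_{j\ge0}\Phi(1-2^{j/2}z).$$
This function is integrable on $(0,\infty)$. Lemma 2(a) therefore gives
$$\mathbb P(\mathcal S,\ \ell_k<\infty)\le\mathbb E\big[\beta_k(\theta_k)+Ct_k^{-1/2}\big].\tag{9}$$

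*Step 2 (Finding a tolerable product).* Let $M_1$ count the mistakes in the algorithm's first step and in the $H$ periods that follow it. Probe $k+1$ takes place only if $\ell_k<\infty$, and an accepted product has $\ell_k>H$. Hence, on $\mathcal S$,
$$M_1\le C+\sum_k\big(2\ell_k\mathbf 1_{B_k}+CN_k\mathbf 1\{\ell_k<\infty\}\big).$$
Using (8), (9) and $N_k\le t_k$, we obtain
$$\mathbb E[\min\{1,pM_1\};\mathcal S]\le C(p+\Sigma_1+\Sigma_2).\tag{10}$$
This proves the claim for $\delta=0$.

Now let $0<\delta\le p$. Accepting an intolerable product for a servable customer requires $B_k$ and $\ell_k>H\ge1/p$ for some $k$. By (8), this has probability at most $4\Sigma_1$. We discard this event.

*Step 3 (The constrained set is tolerable).* Since $t_k\ge2^k$, a product is accepted within $k^*=O(\log(1/\delta))$ rounds. Let $x$ be its value of $x_k$. We also discard the following events.

- $0\le x\le3\delta$. By Lemma 2(a) and a union bound over $k\le k^*$, this has probability at most $Ck^*\delta$.
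- $|\hat x-x|>\delta$. By Chebyshev's inequality, this has probability at most $1/(H\delta^2)\le\delta$.
- $\|\tilde u_m-U\|>2^{-m}$ for some $m\le m^*$. Since $\mathbb P(\|Z\|^2>z)\le2^{d/2}e^{-z/4}$, this has probability at most $m^*\delta$.

Let $\mathcal G$ be what remains of $\mathcal S$. On $\mathcal G$ we have $x>3\delta$, so
$$\delta<x/3\le\hat x-\delta\le x.$$
As $2^{1-m^*}\operatorname{diam}\Xi_{m^*}\le\delta$, the diameter test holds at the index $m$ where the loop stops.

The compact set $\Xi_m$ contains $a(U)$. Any $a'\in\Xi_m$ is optimal for some $v$ with $\|v-U\|\le2^{1-m}$. Therefore
$$h(U)-U^\top a'\le(U-v)^\top(a(U)-a')\le2^{1-m}\operatorname{diam}\Xi_m\le x\le h(U)-\rho.$$
So every product in $\Xi_m$ is tolerable, and OFUL makes no mistakes. Its norm bound is valid. Outside a further event of probability at most $\delta$, a customer who reaches this point is satisfied.

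*Step 4 (Cost of constraining).* On $\mathcal G$, the probe producing $\tilde u_{m+1}$ is run only if
$$x/3<r\operatorname{diam}\Xi_m\le rD_r(U),\qquad r=2^{1-m}.$$
By Lemma 2(c) and a union bound over $k\le k^*$, this has probability at most $Ck^*4^{-m}$. That probe lasts at most $C4^m\log(1/\delta)$ periods. The total length $M_2$ of the probes in the algorithm's second step thus satisfies
$$\mathbb E[M_2;\mathcal G]\le C(1+k^*m^*)\log(1/\delta)\le C\log^3(1/\delta).$$
Adding $p\,\mathbb E[M_2;\mathcal G]$, the bound (10) and the probabilities of the discarded events proves the lemma. □

### A.4. Upper bounds

*Proof of Theorems 1(a) and 2(a).* Put $\alpha=\alpha(\kappa)$, $\delta=q^\kappa$ and $\tau=1/\delta$. Let $p\in[q^\kappa,q]$. Then
$$p\log^3(1/\delta)\le\kappa^3p\log^3(1/p)\le Cp^\alpha.$$

Suppose first that $\kappa\le\sqrt2$. Set $t_k=N_k^{1/\alpha}$ if this is at most $\tau$, and $t_k=\infty$ otherwise. Since $p\tau\ge1$, Lemma 2(b) gives
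$$\Sigma_1\le C\sum_k\min\{1,pN_k^{1/\alpha}\}/N_k\le Cp^\alpha.\tag{11}$$
The last step holds because the terms grow geometrically until $N_k\approx p^{-\alpha}$ and then decay geometrically. By (5) and $p\le q$,
$$\Sigma_2\le\sum_{N_k\le\tau^\alpha}pN_k^{1-1/(2\alpha)}\le Cp\,\tau^{\alpha-1/2}=Cp\,q^{\alpha-1}\le Cp^\alpha.$$
Lemma 3 gives the claim. The case $\kappa=1$ is Theorem 1(a).

If $\kappa>\sqrt2$, set $t_k=N_k^{\sqrt2}$ for all $k$. Then (11) holds for every $p\in(0,1]$, as does
$$\Sigma_2=\sum_k\min\{1,pN_k\}N_k^{-1/\sqrt2}\le Cp^{1/\sqrt2}.$$
Lemma 3 gives the loss bound with $\delta=q^\kappa$, and the churn bound for all $p$ with $\delta=0$. □

*Proof of Theorem 1(c).* We use short trials in the few directions where the candidate is likely to fail, and long trials elsewhere. Fix $\epsilon\in(0,1)$ and let
$$O_k=\{\theta:N_k\beta_k(\theta)>\epsilon^2\}.$$
By Lemma 2(d), there is $k_0$ such that $\mathbb P(\theta_k\in O_k)\le\epsilon^2$ and $(\epsilon N_k)^{4/3}\ge N_k$ for all $k\ge k_0$.

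For $\lambda>0$, let $t_k^\lambda=(\lambda N_k)^{4/3}$ if this is at most $1/p$, and $t_k^\lambda=\infty$ otherwise. Summing geometric series in $\lambda N_k$ gives, uniformly in $\lambda$,
$$\sum_k\frac{\min\{1,pt_k^\lambda\}}{N_k}\le C\lambda p^{3/4},\qquad\sum_k\frac{pN_k}{\sqrt{t_k^\lambda}}\le\frac C\lambda p^{3/4}.$$

Take $\delta=p$ and $t_k=N_k$ for $k<k_0$. For $k\ge k_0$, use $t_k^\epsilon$ on $O_k$ and $t_k^{1/\epsilon}$ off $O_k$. The contributions to $\Sigma_1+\Sigma_2$ are bounded as follows.

- Rounds $k<k_0$ contribute at most $C_\epsilon p$.
- Directions in $O_k$ contribute at most $C(\epsilon+\epsilon^2\cdot\epsilon^{-1})p^{3/4}$, by Lemma 2(b) and $\mathbb P(\theta_k\in O_k)\le\epsilon^2$.
- Other directions contribute at most $C(\epsilon^2\cdot\epsilon^{-1}+\epsilon)p^{3/4}$, since $\beta_k\le\epsilon^2/N_k$ there.

Lemma 3 gives $\limsup_{p\to0}p^{-3/4}\inf_\pi L^\pi(p)\le C\epsilon$, and $\epsilon$ was arbitrary. □

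*Proof of the upper bound in Theorem 3.* Take $\delta=0$ and $t_k=N_k^{\sqrt2}$. Fix $u$ with $\|u\|=\rho+\Delta$. On the ball $b_k=\theta_k$, so
$$\Delta-x_k=\frac{\|u\|}2\Big\|\frac u{\|u\|}-\theta_k\Big\|^2\le\frac{2\|u-\hat u_k\|^2}{\|u\|}\le\frac{2\|Z\|^2}{\rho N_k}.$$
Thus $\mathbb P_u(x_k<\Delta/2)\le Ce^{-cN_k\Delta}$. When $x_k\ge\Delta/2$, the trial rejects with probability at most
$$\min\{1,\psi(\Delta\sqrt{t_k}/2)\}\le Ce^{-c\Delta^2t_k}.$$
An intolerable trial has mean length at most $4t_k$, and a rejection triggers at most $CN_k\le Ct_k$ probing periods. Hence
$$\mathbb E_uM\le C+C\sum_k\Big(N_k^{\sqrt2}e^{-cN_k\Delta}+N_ke^{-c\Delta^2N_k^{\sqrt2}}\Big)\le C\Delta^{-\sqrt2}.$$
Here the two series are dominated by their terms at $N_k\approx\Delta^{-1}$ and $N_k\approx\Delta^{-\sqrt2}$, respectively. □

## B. Auxiliary Results

*Proof of Proposition 2.* In phase $m=1,\dots,\lceil\log_2(1/p)\rceil$, recommend each surviving product $\lceil4^{m+1}\log(1/p)\rceil$ times. Discard those whose phase average is more than $2^{1-m}$ below the largest. After the last phase, recommend one survivor forever.

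With probability $1-O(p)$, every average in every phase $m$ is within $2^{-m}$ of its mean. On this event the best product survives, and each survivor of phase $m$ is at most $2^{2-m}$ suboptimal.

A mistake on a servable customer in phase $m+1$ then requires two distinct products with utilities within $2^{2-m}$ of $\rho$. For a linearly independent pair this has probability $O(4^{-m})$, since the utilities have a bounded joint density. For a dependent pair it is impossible once $m$ is large, since $\rho>0$. Each phase therefore contributes $O(p\log(1/p))$ to the loss.

Finally, a suboptimal product survives all phases only if two utilities differ by at most $4p$. This has probability $O(p)$. □

*Proof of Corollary 1.* A servable customer who leaves has $\mathcal R_T/T\to h(U)>\rho$. Fatou's lemma and Theorem 1(b) give the lower bound.

For the upper bound, note that $0\le\mathcal R_T/T\le2\|U\|$ on $\mathcal S$, and that $\mathcal R_T/T\to0$ for satisfied customers. By the reverse Fatou lemma, the limit superior is at most
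$$2\,\mathbb E\big[\|U\|;\ \mathcal S,\ \text{not satisfied}\big].$$
The prior density times $\|u\|$ is bounded by a multiple of the $\mathcal N(0,2\sigma^2I_d)$ density. Theorem 1(a), applied to that prior, completes the proof. □
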